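# Sharp lower bounds for all algorithms on Gaussian Harker–Pang variational inequalities with interior solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Qin tested their inertial viscosity Tseng algorithm on the Harker–Pang operator $\mathcal Ax=(BB^{\mathsf T}+M+E)x+g$ in $\mathbb R^m$ and reported behaviour independent of $m$. We determine how far this is possible for any algorithm, when $B$ has standard normal entries, $m$ is large and no constraint is active at the solution. For fixed $g\ne0$ and every sufficiently small $\varepsilon$, the number of evaluations of $\mathcal A$ needed to reach $\|\mathcal Ax\|\le\varepsilon\|g\|$ with probability $3/4$ has the exact order
$$\min\{m,\ m^{1/3}\log(1+m^{-1/3}\varepsilon^{-2})\}.$$
The lower bound covers all adaptive randomized algorithms, even those that know $M$ and $E$ and project for free. The second term of the minimum is attained by an inertial viscosity Tseng iteration with new parameters.

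**Keywords:** Variational inequality; Tseng's extragradient method; inertial method; oracle complexity; Wishart matrix

## 1. Introduction

This paper asks how fast a standard test problem for variational inequalities can be solved. For a nonempty closed convex set $C\subset\mathbb R^m$, the problem is to
$$\text{find }x^*\in C\text{ such that }\langle\mathcal Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C,\tag{VIP}$$
where
$$\mathcal Ax=Gx+g,\qquad G=BB^{\mathsf T}+M+E.\tag{HP}$$
Here $B$ is a random square matrix, $M$ is random and skew-symmetric, and $E$ is diagonal and nonnegative. This family goes back to Harker and Pang [2] and remains in use [3]. We study the case in which $x^*$ is interior to $C$, so that $\mathcal Ax^*=0$.

Tan and Qin [1] combined Tseng's method [4] with inertia and a contraction $f$:
$$\begin{cases}s_n=x_n+\delta_n(x_n-x_{n-1}),\\ y_n=P_C(s_n-\gamma_n\mathcal As_n),\\ z_n=y_n-\gamma_n(\mathcal Ay_n-\mathcal As_n),\\ x_{n+1}=\varphi_nf(z_n)+(1-\varphi_n)z_n.\end{cases}\tag{ViTEGM}$$
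They proved strong convergence, without a rate. Their evidence for speed is numerical and includes (HP) with an interior solution and $m\le20$ [1, Example 4.2]. They conclude that the results do not depend on the dimension [1, Remark 4.1]. We ask whether this can hold for large $m$, either for (ViTEGM) or for any improvement of it.

The general theory does not answer this question. The Lipschitz constant of (HP) has order $m$, its skew part has norm of order $\sqrt m$, and its modulus of strong monotonicity is $O(1)$. The standard extragradient estimate [5] therefore gives at best $m\log(1/\varepsilon)$ evaluations. Estimates that exploit a small skew part [6, 7] give at best $\sqrt m\log(1/\varepsilon)$. Worst-case lower bounds [8, 9] use specially constructed matrices.

For symmetric Wishart matrices, the average behaviour of Krylov methods is known precisely [10, 11], including the residual order $n^{-1/2}$ in the square case. The closest work on arbitrary algorithms is by Braverman, Hazan, Simchowitz and Woodworth [12]. They proved that estimating the least eigenvalue of a square Wishart matrix takes order $m$ products, and deduced a nearly linear bound for linear systems. Chewi et al. [13] reduced adaptive algorithms to block Krylov methods for orthogonally invariant symmetric matrices, with fewer than $\sqrt m$ queries. The matrix in (HP) is neither symmetric nor orthogonally invariant.

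Put
$$\mathcal N(m,\varepsilon)=\min\{m,\ m^{1/3}\log(1+m^{-1/3}\varepsilon^{-2})\},\qquad0<\varepsilon<1.$$
Under Assumptions (C1)–(C3) below, and for large $m$, we prove the following.

1. Every algorithm that reaches $\|\mathcal Ax\|\le\varepsilon\|g\|$ with probability $1/2$ uses at least $c\mathcal N(m,\varepsilon)-1$ evaluations. This is our main contribution.
2. This order is sharp. The cost is thus dimension-free, of order $\varepsilon^{-2}$, down to $\varepsilon\asymp m^{-1/6}$. Further digits cost order $m^{1/3}$ each, until the total reaches order $m$.
3. On the box of [1], with a hidden random solution, an error $\varepsilon\le m^{-2}$ costs order $\min\{m,m^{1/3}\log(1/\varepsilon)\}$ evaluations.

We take $B$ Gaussian, whereas [1] draws its entries from $[-2,2]$. Our lower bound proof needs this change.

The proof follows an arbitrary algorithm and builds a vector that certifies a large residual. It starts from the conditioning property of Wishart matrices used in [12]. The new ingredients are a supermartingale for the certificate and a determinant estimate that keeps the construction going for $m/2$ queries.

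Section 2 collects the tools. Section 3 proves the lower and upper bounds, Section 4 treats the box example, and Section 5 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,K$ denote positive absolute constants that may change from line to line. We set $t=m^{1/3}$.

A real matrix $T$ is *monotone* if $\langle Tx,x\rangle\ge0$ for all $x$. Let $e_i(T)$ be the sum of its principal minors of order $i$, which is the $i$-th elementary symmetric function of its eigenvalues. With $e_0=1$, define
$$\Psi(T)=\sum_{i\ge0}\frac{e_i(T)}{i!}.$$
A *square Wishart matrix* on an $r$-dimensional space is $XX^{\mathsf T}$, where the $r\times r$ matrix $X$ has independent standard normal entries in an orthonormal basis. We use four elementary facts.

**(F1)** If $S$ is symmetric positive semidefinite and $J$ is skew-symmetric, then $\det(S+J)\ge\max\{\det S,\det J\}\ge0$. To see this, diagonalize $S$ and expand in principal minors of $J$, which are nonnegative. Consequently $e_i(S+J)\ge\max\{e_i(S),e_i(J)\}$.

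**(F2)** If $a_1\ge a_2\ge\dots\ge0$, then $h!\,e_h(a_1,a_2,\dots)\ge(\sum_{i\ge h}a_i)^h$. Indeed, when $h$ distinct indices are chosen in turn, at most $h-1$ are excluded each time.

**(F3)** If $W'$ is square Wishart of order $r$ and $T$ is fixed, then $\mathbb E\det(W'+T)=r!\,\Psi(T)$. Expand in complementary minors. Nonprincipal minors of $W'$ have mean zero by sign symmetry. A principal minor of order $r-i$ has mean $r!/i!$ by the Cauchy–Binet formula.

**(F4)** The reciprocal of a $\chi^2_d$ variable has mean $1/(d-2)$ for $d>2$. A nonnegative martingale starting at $1$ ever exceeds $a$ with probability at most $1/a$.

We also need three published results.

**Lemma 2.1** ([14, (1.13)]; [15, Theorem II.13]). *Let $B$ be an $m\times m$ standard normal matrix, and let $\sigma_1\le\dots\le\sigma_m$ be the singular values of $B/\sqrt m$. Define $\bar\sigma_i$ by $\frac1\pi\int_0^{\bar\sigma_i}\sqrt{4-x^2}\,dx=i/m$. For large $m$, with probability at least $1-1/m$, we have $\sigma_m\le3$ and $|\sigma_i-\bar\sigma_i|\le m^{-1/2}$ for all $i\le3m/4$.*

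Let $\nu(s)$ count the eigenvalues of $BB^{\mathsf T}$ in $[0,s]$. The density above lies between $0.55$ and $0.64$ on $[0,1]$. Hence, on the event of Lemma 2.1,
$$\nu(s)\le\sqrt{ms}\quad(s\ge t),\qquad\nu(s)\ge\tfrac12\sqrt{ms}\quad(t\le s\le m).\tag{2.1}$$

**Lemma 2.2** ([16, Theorem 2.1]). *Let $X$ have independent coordinates, uniform on $[-2,2]$, and let $D$ be a fixed matrix with $\|D\|\le1$. Then, for $s\ge0$,*
$$\mathbb P\big(\big|\|DX\|-\sqrt{4/3}\,\|D\|_F\big|>s\big)\le2e^{-cs^2}.$$

**Lemma 2.3** ([17]). *For every square matrix $T$ and polynomial $\pi$,*
$$\|\pi(T)\|\le(1+\sqrt2)\max\{|\pi(x^*Tx)|:x\in\mathbb C^m,\ \|x\|=1\}.$$

## 3. Main results

Write $W=BB^{\mathsf T}$ and $V=M+E$. Our assumptions are as follows.

- **(C1)** The entries of $B\in\mathbb R^{m\times m}$ are independent and standard normal.
- **(C2)** The matrix $M$ is skew-symmetric and independent of $B$. Its entries above the diagonal are independent and uniform on $[-2,2]$. The matrix $E$ is fixed and diagonal, with entries in $[0,2]$.
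- **(C3)** The vector $g\ne0$ is fixed.

A *method with $n$ evaluations* chooses $n$ points of $\mathbb R^m$ in turn, receives the value of $\mathcal A$ at each, and returns a point $\hat x$. Each choice may be any measurable function of the earlier answers, of $M$, $E$ and $g$, and of an independent random seed. All other operations, including projections onto $C$, are free. In particular, $n$ iterations of (ViTEGM), with any parameter rules, form a method with $2n$ evaluations.

The following method will show that our lower bound is sharp.

---

**Algorithm 1** (Inertial viscosity Tseng iteration in stages)

**Initialization:** Take constants $K_1,K_2\ge1$. Set $\gamma=1/(40m)$ and $v_0=0$. Let $k_*$ be the largest integer with $4^{-k_*}\ge K_1t^{-2}$.

**Stage $k=1,2,\dots$:** Set
$$\varphi=\varphi_k=4^{-\min\{k,k_*\}},\qquad\delta=\frac{1-\sqrt\varphi}{1+\sqrt\varphi},\qquad f_k=\begin{cases}0,&k\le k_*,\\ v_{k-1},&k>k_*.\end{cases}$$
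Starting from $x_0=x_1=v_{k-1}$, perform $\lceil K_2/\sqrt\varphi\,\rceil$ iterations of
$$\begin{cases}s_n=x_n+\delta(x_n-x_{n-1}),\\ y_n=s_n-\gamma\mathcal As_n,\\ z_n=y_n-\gamma(\mathcal Ay_n-\mathcal As_n),\\ x_{n+1}=\varphi f_k+(1-\varphi)z_n.\end{cases}$$
Let $v_k$ be the last point.

---

**Remark 3.1.** Each stage is (ViTEGM) with a constant contraction and no projection. The parameters do not follow the rules of [1]. The inertia is Nesterov's [18], the first stages reduce the regularization geometrically as in [19], and the later stages are inexact proximal steps [20]. The algorithm does not use $M$ or $E$ separately.

We begin with the lower bound. For it, (C2) can be replaced by the assumption that $V$ is a fixed monotone matrix, known to the method, and that some integer $h$ satisfies
$$3\le h\le m/2000,\qquad\|V\|\le h,\qquad\operatorname{tr}V\le h^2,\qquad\|V\|_F^2\le h^3.\tag{3.1}$$
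Until the end of Theorem 3.1 we assume (C1), (C3) and (3.1).

Fix a method with $N-1$ evaluations, where $N\le m/2$, and condition on its seed. Treat $\hat x$ as an $N$-th query. Orthonormalize the queries to obtain $u_1,\dots,u_N$, choosing any new direction when a query depends linearly on earlier ones. Put
$$U_j=\operatorname{span}\{u_1,\dots,u_j\},\qquad\mathcal F_j=\sigma(Wu_1,\dots,Wu_j).$$
Then $u_j$ is $\mathcal F_{j-1}$-measurable and $\hat x\in U_N$. Starting from $W_0=W$, define
$$\alpha_j=\langle W_{j-1}u_j,u_j\rangle^{1/2},\qquad\ell_j=W_{j-1}u_j/\alpha_j,\qquad W_j=W_{j-1}-\ell_j\ell_j^{\mathsf T}.$$
The vectors $\ell_1,\dots,\ell_j$ also generate $\mathcal F_j$. The next lemma is the adaptive form of Bartlett's decomposition; compare [12].

**Lemma 3.1.** *The matrix $W_j$ vanishes on $U_j$ and, given $\mathcal F_j$, is square Wishart on $U_j^\perp$. Moreover $\ell_j=\alpha_ju_j+\xi_j$. Given $\mathcal F_{j-1}$, the variables $\alpha_j$ and $\xi_j$ are independent, $\alpha_j^2\sim\chi^2_{m-j+1}$, and $\xi_j$ is standard normal in $U_j^\perp$.*

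*Proof.* We use induction. Given $\mathcal F_{j-1}$, represent $W_{j-1}$ as $XX^{\mathsf T}$ in an orthonormal basis of $U_{j-1}^\perp$ beginning with $u_j$. Multiply $X$ on the right by an orthogonal matrix, depending only on its first row, that turns this row into $(\alpha_j,0,\dots,0)$. The other rows remain standard normal and independent of $\alpha_j$. The first column is now $\ell_j$, and the remaining square block generates $W_j$. ∎

The part of $G$ known at time $j$ is
$$G_j=G-W_j=V+\sum_{i\le j}\ell_i\ell_i^{\mathsf T}.$$
It is monotone and agrees with $G$ on $U_j$. Almost surely $W$ is positive definite, so the compression of $G$ to $U_j$ is invertible. Hence, for each $p\in U_j^\perp$, there is a unique vector $L_jp\in p+U_j$ orthogonal to $GU_j$. Set
$$T_j=G_j^{\mathsf T}L_j:U_j^\perp\to U_j^\perp.$$
This is the Schur complement of the $U_j$-block of $G_j^{\mathsf T}$. The linear maps $L_j$ and $T_j$ are $\mathcal F_j$-measurable. The map $T_j$ is monotone, since $\langle T_jp,p\rangle=\langle G_j^{\mathsf T}L_jp,L_jp\rangle$.

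Starting from $p_0=g/\|g\|$, we shall construct $p_j\in U_j^\perp$ with $\langle L_jp_j,g\rangle=\|g\|$. Since $\hat x\in U_N$, this gives $\langle\mathcal A\hat x,L_Np_N\rangle=\|g\|$, and therefore
$$\|\mathcal A\hat x\|\ge\frac{\|g\|}{\|L_Np_N\|}.\tag{3.2}$$
The next lemma performs one step of the construction.

**Lemma 3.2.** *Let $1\le j\le N$ and $3\le H\le m/20$. Write $T=T_{j-1}$, $L=L_{j-1}$ and $u=u_j$. Let the vector $p\in U_{j-1}^\perp$ and the subspace $Y\subset U_j^\perp$ be $\mathcal F_{j-1}$-measurable, and let $\Pi$ be the orthogonal projection onto $Y$. Suppose that*
$$Y\perp p,\qquad TY\perp u,\qquad LY\perp g,\tag{3.3}$$
$$\dim Y\ge m-j-H,\qquad\operatorname{tr}(\Pi T\Pi)\le H^2,\qquad\|T\Pi\|_F^2\le H^3.\tag{3.4}$$
*Then there is an $\mathcal F_j$-measurable multiple $\Delta$ of $\Pi\xi_j$ such that $p^+=p-\langle p,u\rangle u+\Delta$ satisfies*
$$L_jp^+=L(p+\Delta),\qquad\langle L_jp^+,g\rangle=\langle Lp,g\rangle,$$
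*and*
$$\mathbb E\big[\|p^+\|^2+H^{-2}\|T_jp^+\|^2\,\big|\,\mathcal F_{j-1}\big]\le e^{23H/m}\big(\|p\|^2+H^{-2}\|Tp\|^2\big).$$

*Proof.* All expectations are conditional on $\mathcal F_{j-1}$, and we drop the index $j$ from $\alpha,\xi,\ell$. Write $p=au+p'$ and $Tp=bu+q'$ with $p',q'\in U_j^\perp$. Define
$$\eta=\Pi\xi,\qquad\beta=\alpha a+\frac b\alpha+\langle\xi,p'\rangle,\qquad\Delta=-\beta\frac{\eta}{\|\eta\|^2}.$$
Then $\langle\ell,p+\Delta\rangle=-b/\alpha$. Let $w=L(p+\Delta)$. Since $\ell\perp U_{j-1}$,
$$G_j^{\mathsf T}w=T(p+\Delta)-\frac b\alpha\ell=q'-\frac b\alpha\xi+T\Delta.\tag{3.5}$$
By (3.3), this vector lies in $U_j^\perp$, so $w\perp GU_j$. Also $w\in p^++U_j$. Hence $w=L_jp^+$, and (3.5) equals $T_jp^+$. The identity involving $g$ follows from $LY\perp g$.

Put $r=m-j+1$ and $d=\dim Y$. Since $p'\perp Y$, the vector $\eta$ is independent of $(\alpha,\beta,\xi-\eta)$. Its direction is uniform in $Y$ and independent of its length. By (F4),
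$$D:=\mathbb E\|\Delta\|^2=\frac{ra^2+2ab+b^2/(r-2)+\|p'\|^2}{d-2},\qquad\mathbb E\|p^+\|^2=\|p'\|^2+D.\tag{3.6}$$
Now expand the square of (3.5). The terms odd in $\eta$ have mean zero, and so does $\langle q',\xi\rangle/\alpha$. Since $\mathbb E(\beta/\alpha)=a+b/(r-2)$, we obtain
$$\mathbb E\|T_jp^+\|^2=\|q'\|^2+\frac{r-1}{r-2}b^2+D\frac{\|T\Pi\|_F^2}{d}+2b\Big(a+\frac b{r-2}\Big)\frac{\operatorname{tr}(\Pi T\Pi)}{d}.\tag{3.7}$$

Set
$$x=\|p\|,\qquad y=\frac{\|Tp\|}H,\qquad\kappa=\frac Hr,\qquad\chi=\frac r{r-2H},\qquad X=x+\kappa y.$$
We have $d-2\ge r-2H$, so $r/(d-2)\le\chi$ and $r/(r-2)\le\chi$. Also $|b|/r\le\kappa y$. Thus (3.6) gives
$$D\le\mathbb E\|p^+\|^2\le\chi^2\big(\|p'\|^2+(|a|+\kappa y)^2\big)\le\chi^2X^2.$$
The trace in (3.7) is nonnegative, so (3.4) gives
$$H^{-2}\,\mathbb E\|T_jp^+\|^2\le\chi y^2+\chi^3\kappa X^2+2\chi^2\kappa Xy.$$
The sum of these two bounds is at most
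$$\chi^3(1+2\kappa)(X^2+y^2)\le\chi^3(1+2\kappa)(1+\kappa)^2(x^2+y^2).$$
Finally, $r\ge m/2$ and $H\le m/20$ imply $\kappa\le2H/m$ and $\chi\le1+5H/m$. The factor is therefore at most $e^{23H/m}$. ∎

For small $j$, we can take $Y$ orthogonal to everything the method has seen. For large $j$, this loses too many dimensions. The following lemma shows that removing $4h$ suitable directions is enough, whatever the method does.

**Lemma 3.3.** *With probability at least $1-2e^{-h}$, we have $\Psi(T_j)\le e^{6h}$ for all $j<N$. Whenever $\Psi(T_j)\le e^{6h}$, there is an $\mathcal F_j$-measurable subspace $Y'\subset U_j^\perp$ of codimension at most $4h$ such that the orthogonal projection $\Pi$ onto any subspace of $Y'$ satisfies*
$$\operatorname{tr}(\Pi T_j\Pi)\le(100h)^2,\qquad\|T_j\Pi\|_F^2\le(100h)^3.$$

*Proof.* Since $1/i!\le e^hh^{-i}$ and $e_i(V)\ge0$, we have $\Psi(V)\le e^h\det(I+V/h)$. Applying $\log s\le s-1$ to the squared singular values of $I+V/h$ gives
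$$2\log\det(I+V/h)\le\frac{2\operatorname{tr}V}h+\frac{\|V\|_F^2}{h^2}\le3h.$$
Hence $\Psi(V)\le e^{5h/2}$.

Let $D_j$ be the determinant of the compression of $G$ to $U_j$. The compression of $W$ has a triangular factor with diagonal $\alpha_1,\dots,\alpha_j$. So (F1) gives $D_j\ge\prod_{i\le j}\alpha_i^2$. Schur's formula reads $\det G=D_j\det(W_j+T_j)$, the last determinant being taken on $U_j^\perp$. By Lemma 3.1, (F3) and (F4),
$$X_j=\frac{\mathbb E[\det G\mid\mathcal F_j]}{\mathbb E\det G}=\frac{D_j(m-j)!\,\Psi(T_j)}{m!\,\Psi(V)}\qquad\text{and}\qquad X_j'=\prod_{i\le j}\frac{m-i-1}{\alpha_i^2}$$
are nonnegative martingales starting at $1$. With probability at least $1-2e^{-h}$, neither exceeds $e^h$. Then, for $j<N\le m/2$,
$$\Psi(T_j)\le\Psi(V)X_jX_j'\frac{m(m-1)}{(m-j)(m-j-1)}\le4e^{9h/2}\le e^{6h}.$$

Now suppose $\Psi(T_j)\le e^{6h}$, and split $T_j=S+J$ into its symmetric and skew parts. Let $s_1\ge s_2\ge\dots\ge0$ be the eigenvalues of $S$. Let $\pm\mathrm i\omega_l$ be the eigenvalue pairs of $J$, with $\omega_1\ge\omega_2\ge\dots\ge0$. By (F1),
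$$e_h(S)\le h!\,e^{6h},\qquad e_h(\omega_1^2,\omega_2^2,\dots)=e_{2h}(J)\le(2h)!\,e^{6h}.$$
By (F2),
$$\sum_{i\ge h}s_i\le e^6h^2,\qquad\sum_{l\ge h}\omega_l^2\le4e^6h^3.$$
In particular $s_{2h}\le e^6h$, and so $\sum_{i>2h}s_i^2\le e^{12}h^3$.

Let $Y'$ be the orthogonal complement of the first $2h$ eigenvectors of $S$ and the first $h$ invariant planes of $J$. Then $\operatorname{tr}(\Pi T_j\Pi)\le e^6h^2$, and
$$\|T_j\Pi\|_F^2\le2\|S\Pi\|_F^2+2\|J\Pi\|_F^2\le(2e^{12}+16e^6)h^3\le10^6h^3.\qquad∎$$

**Theorem 3.1.** *Assume (C1) and (C3). Let $G=BB^{\mathsf T}+V$, where the fixed monotone matrix $V$ satisfies (3.1). Let $\hat x$ be returned by any method with $N-1$ evaluations.*

*(i) If $N\le h/2$, then*
$$\mathbb E\,\frac{\|g\|^2}{\|\mathcal A\hat x\|^2}\le2(N+1)e^{23hN/m}.$$

*(ii) If $N\le m/2$, then with probability at least $1-3/m-2e^{-h}$,*
$$\|\mathcal A\hat x\|\ge m^{-9}e^{-1150hN/m}\|g\|.$$

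*Proof.* We generate $p_j$ by Lemma 3.2. Put $w_j=L_jp_j$ and $\Phi_j=\|p_j\|^2+H^{-2}\|T_jp_j\|^2$. For $H\ge h$ we have $\Phi_0\le2$.

**Claim 1.** Assertion (i) holds.

Take $H=h$. At step $j$, take $Y=\Gamma_j^\perp$, where
$$\Gamma_j=\operatorname{span}\{g,\ u_1,\dots,u_j,\ Vu_1,\dots,Vu_j,\ \ell_1,\dots,\ell_{j-1}\}.$$
Then $\dim Y\ge m-3j\ge m-j-h$. Every $y\in Y$ is orthogonal to $GU_{j-1}$ and to $\ell_1,\dots,\ell_{j-1}$. Hence $L_{j-1}y=y$ and $T_{j-1}y=V^{\mathsf T}y$. This proves (3.4) and the last two conditions of (3.3).

The first condition follows from $w_{j-1}\in\Gamma_j$, because $p_{j-1}\in w_{j-1}+U_{j-1}$. The inclusion holds for $j=1$. It propagates since $w_j=w_{j-1}+\Delta_j$ and $\Pi\xi_j\in\xi_j+\Gamma_j\subset\Gamma_{j+1}$.

Thus $\Delta_j\perp w_{j-1}$, and $\|\Delta_j\|^2\le\|p_j\|^2\le\Phi_j$. Therefore
$$\mathbb E\|w_N\|^2\le\sum_{j=0}^N\mathbb E\Phi_j\le2(N+1)e^{23hN/m}.$$
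Now apply (3.2).

**Claim 2.** If $N\le m/2$, then with probability at least $1-1/m-2e^{-h}$ one can construct $p_N$ with $\|p_N\|^2\le2me^{2300hN/m}$.

Take $H=100h$. Let $\Omega_j\in\mathcal F_{j-1}$ be the event that $\Psi(T_i)\le e^{6h}$ for all $i<j$. On $\Omega_j$, take the subspace $Y'$ given by Lemma 3.3 for $T_{j-1}$. Obtain $Y$ from it by imposing orthogonality to $u_j$ and the three linear conditions (3.3). Then $\dim Y\ge m-j-4h-3$, so (3.4) holds.

The events $\Omega_j$ decrease, so Lemma 3.2 gives $\mathbb E[\Phi_N1_{\Omega_N}]\le2e^{2300hN/m}$. Markov's inequality and Lemma 3.3 prove the claim.

**Claim 3.** With probability at least $1-2/m$, we have $\|L_N\|\le3m^8$.

If $L_Np=p+v$, then $\langle Gv,v\rangle=-\langle Gv,p\rangle$. Hence $\|L_N\|\le1+\|G\|\,\|W^{-1}\|$. Since $\mathbb E\operatorname{tr}W=m^2$, we have $\|G\|\le2m^3$ except with probability $1/m$.

Also $\|W^{-1}\|\le\|B^{-1}\|_F^2=\sum_id_i^{-2}$, where $d_i$ is the distance from row $i$ of $B$ to the span of the other rows. Each $d_i$ is distributed as the modulus of a standard normal variable. So all $d_i$ exceed $m^{-2}$, and $\|W^{-1}\|\le m^5$, except with probability $1/m$.

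Since $3m^8\sqrt{2m}\le m^9$, Claims 2 and 3 together with (3.2) give (ii). ∎

We turn to sharpness. That a skew perturbation can enlarge a spectral gap is a known phenomenon [21]. The next lemma quantifies it for (HP).

**Lemma 3.4.** *Assume (C1) and (C2), and let $m$ be large. On an event $\Omega$ of probability at least $1-2/m$:*

- *(a) $\|W\|\le9m$ and $\|M\|\le14\sqrt m$;*
- *(b) $|x^*Mx|^2\le Kt(x^*Wx+t)$ for all unit $x\in\mathbb C^m$;*
- *(c) $\|Gx\|\ge ct\|x\|$ for all $x\in\mathbb R^m$.*

*Proof.* Condition on $B$ in the event of Lemma 2.1. For real $x,y$,
$$\langle Mx,y\rangle=\sum_{i<l}M_{il}(y_ix_l-y_lx_i),\qquad\sum_{i<l}(y_ix_l-y_lx_i)^2=\|x\|^2\|y\|^2-\langle x,y\rangle^2.\tag{3.8}$$
For unit vectors, Hoeffding's inequality gives $\mathbb P(|\langle Mx,y\rangle|>s)\le2e^{-s^2/8}$. Take $s=7\sqrt j$ and a $1/4$-net with at most $9^j$ points. It follows that the compression of $M$ to a fixed $j$-dimensional subspace has norm at most $14\sqrt j$, except with probability $2e^{-j}$. We apply this to the span of the lowest $j$ eigenvectors of $W$, for every $j\ge\sqrt m$. The case $j=m$ completes (a).

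Let $P_s$ be the spectral projection of $W$ for $[0,s]$. For $\tau\ge t$ and $s,s'\ge0$, (2.1) yields
$$\|P_sMP_{s'}\|\le14m^{1/4}(\max\{s,s'\}+\tau)^{1/4}\le14(m/\tau)^{1/4}(s+\tau)^{1/4}(s'+\tau)^{1/4}.$$
Since $(W+\tau I)^{-1/2}=\frac12\int_0^\infty(s+\tau)^{-3/2}P_s\,ds$, integration gives
$$\|(W+\tau I)^{-1/2}M(W+\tau I)^{-1/2}\|\le56\,m^{1/4}\tau^{-3/4}.\tag{3.9}$$
With $\tau=x^*Wx+t$, we get $|x^*Mx|^2\le K\sqrt{m\tau}\le Kt\tau$. This is (b).

For (c), put $P=P_t$ and $P'=P_{K_0t}-P_t$, where $K_0\ge16$ is a constant. By (2.1), their ranks satisfy $d\le t^2$ and $d'\ge(\sqrt{K_0}/2-1)t^2$. Thus $\|P'MP\|\le14\sqrt{d+d'}\le20\sqrt{d'}$.

Fix a unit vector $x$ in the range of $P$. By (3.8), the linear map $(M_{il})_{i<l}\mapsto P'Mx$ has operator norm $1$ and Frobenius norm $\sqrt{d'}$. By Lemma 2.2, $\|P'Mx\|\ge\sqrt{d'}$ except with probability $2e^{-cd'}$. Take a $1/40$-net with at most $81^d$ points, and choose $K_0$ large. Except with probability $2e^{-t^2}$, we obtain
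$$\|P'MPx\|\ge\tfrac12t\|Px\|\quad\text{for all }x.$$

Suppose that $\|x\|=1$ and $\|Gx\|=\theta t$ with $\theta\le1$. Then $\langle Wx,x\rangle\le\theta t$. So $x'=x-Px$ satisfies $\|x'\|^2\le\theta$ and $\langle(W+tI)x',x'\rangle\le2\theta t$. By (3.9) with $\tau=t$, we have $\|P'Mx'\|\le Kt\sqrt\theta$. Also $\|P'Wx\|\le t\sqrt{K_0\theta}$ and $\|E\|\le2$. Hence
$$\theta t\ge\|P'Gx\|\ge\tfrac12t\sqrt{1-\theta}-Kt\sqrt\theta-2.$$
For large $m$, this forces $\theta\ge c$. ∎

To analyse Algorithm 1, define
$$Fx=\gamma(I-\gamma G)\mathcal Ax,\qquad F_kx=(1-\varphi_k)Fx+\varphi_k(x-f_k).$$
Their linear parts are $Q=\gamma G-\gamma^2G^2$ and $Q_k=\varphi_kI+(1-\varphi_k)Q$. In stage $k$, the iteration reads $x_{n+1}=s_n-F_ks_n$. On $\Omega$ we have $\|G\|\le10m$, and so
$$\tfrac34\gamma\|\mathcal Ax\|\le\|Fx\|\le\tfrac54\gamma\|\mathcal Ax\|.\tag{3.10}$$

**Lemma 3.5.** *Let $K_1$ be a sufficiently large absolute constant and let $m$ be large. On $\Omega$, every stage satisfies*
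$$\langle Q_kx,x\rangle\ge\varphi_k\|x\|^2+\tfrac\gamma2\langle Wx,x\rangle.\tag{3.11}$$
*If $\bar x_k$ is the zero of $F_k$, then $v_k-\bar x_k=\Theta_k(v_{k-1}-\bar x_k)$, where $\Theta_k$ is a polynomial in $G$ with $\|\Theta_k\|\le\vartheta:=4e^{-K_2/4}$.*

*Proof.* Let $S=W+E$. For a unit vector $x\in\mathbb C^m$, put $\mu=x^*Sx$. Then $\|Sx\|^2\le10m\mu$. By Lemma 3.4,
$$\operatorname{Re}x^*Qx=\gamma\mu-\gamma^2\|Sx\|^2+\gamma^2\|Mx\|^2\ge\tfrac34\gamma\mu,$$
$$|\operatorname{Im}x^*Qx|\le\gamma|x^*Mx|+2\gamma^2\|Sx\|\|Mx\|\le K\gamma\sqrt{t(\mu+t)}.$$
Put $\lambda=x^*Q_kx$, $a=\operatorname{Re}\lambda$ and $\theta=\sqrt{\varphi_k}\le1/2$. Then $a\ge\varphi_k+\gamma\mu/2$, which gives (3.11). Since $\gamma t=t^{-2}/40$ and $\varphi_k\ge K_1t^{-2}$, we also have $|\operatorname{Im}\lambda|^2\le Kt^{-2}a$. For large $K_1$, therefore,
$$\theta^2\le a\le1,\qquad|\operatorname{Im}\lambda|\le\theta\sqrt a/8.\tag{3.12}$$

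Within the stage, $x_n-\bar x_k=\pi_n(Q_k)(v_{k-1}-\bar x_k)$. The polynomials $\pi_n=\pi_n(\lambda)$ satisfy
$$\pi_0=\pi_1=1,\qquad\pi_{n+1}=(1-\lambda)\sigma,\qquad\sigma=\pi_n+\delta(\pi_n-\pi_{n-1}).$$
We use Nesterov's energy $\mathcal E_n=a|\pi_n|^2+|\omega_n|^2$, where $\omega_n=\pi_n-(1-\theta)\pi_{n-1}$. Direct substitution gives $(1+\theta)\sigma=\pi_n+\omega_n$ and $\omega_{n+1}=\zeta-\lambda\sigma$, where
$$\zeta=\sigma-(1-\theta)\pi_n=(1-\theta)\omega_n+\theta^2\sigma.$$
If this step were taken with $a$ in place of $\lambda$, the new energy would be
$$\begin{aligned}a(1-a)^2|\sigma|^2+|\zeta-a\sigma|^2&\le|\zeta|^2-2a\operatorname{Re}(\zeta\bar\sigma)+a|\sigma|^2\\&\le(1-\theta)|\omega_n|^2+\theta^3|\sigma|^2+a(1-\theta)|\pi_n|^2-a\theta|\sigma|^2\\&\le(1-\theta)\mathcal E_n.\end{aligned}$$
The imaginary part of $\lambda$ changes both $\pi_{n+1}$ and $\omega_{n+1}$ by $|\operatorname{Im}\lambda||\sigma|$ in modulus. Moreover $|\sigma|^2\le(1+1/a)\mathcal E_n$. By (3.12),
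$$\sqrt{\mathcal E_{n+1}}\le\big(\sqrt{1-\theta}+\theta/4\big)\sqrt{\mathcal E_n}\le e^{-\theta/4}\sqrt{\mathcal E_n}.$$
Since $\mathcal E_1=a+\theta^2\le2a$, we get $|\pi_{n+1}(\lambda)|\le\sqrt2e^{-n\theta/4}$. Lemma 2.3 completes the proof. ∎

**Theorem 3.2.** *There are absolute constants $c,K,K_1,K_2,m_0$ such that the following holds under (C1)–(C3), for all $m\ge m_0$ and $0<\varepsilon<1$.*

*(i) If a method with $n$ evaluations achieves $\|\mathcal A\hat x\|\le\varepsilon\|g\|$ with probability at least $1/2$, then $n+1\ge c\,\mathcal N(m,\varepsilon)$.*

*(ii) Algorithm 1 achieves this accuracy with probability at least $3/4$ within $Kt\log(1+\varepsilon^{-2}/t)$ evaluations. Consequently, some method does so within $K\mathcal N(m,\varepsilon)$ evaluations.*

*Proof.* **Claim 1.** Assertion (i) holds.

Put $N=n+1$ and $h=\lceil2t^2\rceil\le3t^2$. We may assume $N\le m/2$. We always have $\|V\|_F^2\le4m^2$ and $\operatorname{tr}V\le2m$. By Lemma 3.4(a), condition (3.1) thus holds with probability at least $1-2/m$. Fix a value of $V$ that satisfies (3.1) and has conditional success probability at least $1/3$.

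If $N\le h/2$, Theorem 3.1(i) gives $\varepsilon^{-2}\le12Ne^{69N/t}$. Hence $1+\varepsilon^{-2}/t\le e^{81N/t}$.

If $N>h/2$, then $N/t\ge t\ge9\log m$, and Theorem 3.1(ii) gives $\varepsilon\ge e^{-3451N/t}$. In both cases $N\ge ct\log(1+\varepsilon^{-2}/t)$.

**Claim 2.** If $K_2$ is large, then on $\Omega$ we have $\|Fv_k\|\le(1-c)\|Fv_{k-1}\|$ for $k>k_*$.

Here $\varphi_k<4K_1t^{-2}$. Lemma 3.4(c) gives $\|Qx\|\ge\frac34\gamma\|Gx\|\ge c\varphi_k\|x\|$. Since $Q$ is monotone,
$$\|Q_kx\|^2\ge\varphi_k^2\|x\|^2+(1-\varphi_k)^2\|Qx\|^2.$$
So $R=\varphi_kQ_k^{-1}$ has norm at most $1-c_1$, with $c_1>0$ independent of $K_2$.

Since $f_k=v_{k-1}$, we have $Q(v_{k-1}-\bar x_k)=(I-R)Fv_{k-1}$. By Lemma 3.5,
$$Fv_k=\big(R+\Theta_k(I-R)\big)Fv_{k-1}.$$
Choose $K_2$ so that $\vartheta\le\min\{1/8,c_1/4\}$. The claim follows with $c=c_1/2$.

**Claim 3.** For $k\le k_*$, we have $\mathbb E[\|Fv_k\|1_\Omega]\le K\gamma2^{-k/2}\|g\|$.

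Put $\rho_k=\|Fv_k\|+\varphi_k\|v_k\|$, so that $\rho_0=\|F0\|$. On $\Omega$, Lemma 3.5 gives
$$\|F_kv_k\|\le\vartheta\|F_kv_{k-1}\|\le\vartheta\rho_{k-1},\qquad\varphi_k\|v_k\|\le\varphi_k\|\bar x_k\|+\|F_kv_k\|.$$
Also $\|Fv_k\|\le\frac43(\|F_kv_k\|+\varphi_k\|v_k\|)$. Together these yield
$$\rho_k\le3\varphi_k\|\bar x_k\|+\tfrac12\rho_{k-1}.\tag{3.13}$$

Let $y=Q_k^{-1}g$. Then $\bar x_k=-(1-\varphi_k)\gamma(I-\gamma G)y$, so $\|\bar x_k\|\le\frac54\gamma\|y\|$. With $\Sigma=\varphi_kI+\frac\gamma2W$, (3.11) gives $\langle\Sigma y,y\rangle\le\langle g,y\rangle$. By the Cauchy–Schwarz inequality, $\langle\Sigma y,y\rangle\le\langle\Sigma^{-1}g,g\rangle$. Hence
$$\varphi_k^2\|y\|^2\le\tau\langle(W+\tau I)^{-1}g,g\rangle,\qquad\tau=80m\varphi_k\ge t.$$
By orthogonal invariance of $W$, the right side has mean $\|g\|^2m^{-1}\mathbb E\operatorname{tr}[\tau(W+\tau I)^{-1}]$. This trace never exceeds $m$. When (2.1) holds, it equals
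$$\int_0^\infty\frac{\tau\,\nu(s)}{(s+\tau)^2}\,ds\le2\sqrt{m\tau}.$$
The mean is therefore at most $K\sqrt{\varphi_k}\|g\|^2$. Thus $\mathbb E[\varphi_k\|\bar x_k\|1_\Omega]\le K\gamma2^{-k/2}\|g\|$, and (3.13) proves the claim.

**Claim 4.** Assertion (ii) holds.

Claims 2 and 3 and (3.10) give
$$\mathbb E[\|\mathcal Av_k\|1_\Omega]\le K\,2^{-\min\{k,k_*\}/2}(1-c)^{\max\{k-k_*,0\}}\|g\|.$$
Stop at the first $k\ge1$ for which the right side is at most $\varepsilon\|g\|/5$. By Markov's inequality, the failure probability is at most $1/5+2/m\le1/4$.

Stage $k$ costs $O(2^{\min\{k,k_*\}})$ evaluations, and $2^{k_*}\asymp t$. If we stop at $k\le k_*$, then $\varepsilon^{-2}=O(t)$ and the total cost is $O(\varepsilon^{-2})$. Otherwise $\varepsilon^{-2}\ge ct$ and the total cost is $O(t\log(2+\varepsilon^{-2}/t))$. Both are $O(t\log(1+\varepsilon^{-2}/t))$.

Finally, $m+1$ evaluations determine $\mathcal A$, and hence its zero. ∎

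**Remark 3.2.** Since the method knows $V$, the lower bounds also cover products with $G^{\mathsf T}$ and any preconditioner built from $M$ and $E$. Theorem 3.1 is not tied to (C2) either. For $V=\mu I$ with $1\le\mu\le10^{-7}m$, one may take $h=\lceil\sqrt{m\mu}\,\rceil$. The exponent $hN/m$ then has the order $N\sqrt{\mu/m}$ familiar from the conjugate gradient method.

## 4. Application to the box example

In [1, Example 4.2], the feasible set is $C=[-2,5]^m$, the initial error is uniform on $[0,1]^m$, and accuracy is measured by the distance to the solution. The solution there is $0$, which an unrestricted method could simply return. We therefore hide it, keeping the same box and the same law of the initial error from the starting point $0$.

**Corollary 4.1.** *Assume (C1) and (C2), and let $m$ be large. Let $C=[-2,5]^m$ and $g=-Gx^*$, where $x^*$ is uniform on $[-1,0]^m$ and independent of $B$ and $M$. For $0<\varepsilon\le m^{-2}$, the least number of evaluations with which a method achieves $\|\hat x-x^*\|\le\varepsilon$ with probability at least $3/4$ is, up to absolute constant factors,*
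$$\min\{m,\ m^{1/3}\log(1/\varepsilon)\}.$$

*Proof.* The symmetric part of $G$ is almost surely positive definite, so $x^*$ is the unique solution of (VIP).

For the upper bound, run only the stages $k>k_*$ of Algorithm 1, starting from $0$. Claim 2 of Theorem 3.2 holds on $\Omega$ for every $g$. On that event, $\|\mathcal A0\|\le10m^{3/2}$ and $\|x-x^*\|\le\|\mathcal Ax\|/(ct)$. Hence $O(\log(1/\varepsilon))$ stages, each of cost $O(t)$, suffice. So do $m+1$ evaluations.

For the lower bound, take a successful method with $n$ evaluations. Fix $g'$ with $\|g'\|=m^{-1/2}$ and let $\mathcal A'x=Gx+g'$. Draw $x'$ uniformly from $[-1,0]^m$, and run the method on
$$x\mapsto\mathcal A'(x-x')=G(x-x^\sharp),\qquad x^\sharp=x'-G^{-1}g'.$$
This uses $n+1$ evaluations of $\mathcal A'$, one of which supplies the constant term.

Given $B$ and $M$, the total variation distance between the laws of $x^\sharp$ and $x'$ is at most $\|G^{-1}g'\|_1$. On $\Omega$, this is at most $1/(ct)$. So, with probability at least $1/2$, we have both $\|\hat x-x^\sharp\|\le\varepsilon$ and $\|G\|\le10m$. In that case
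$$\|\mathcal A'(\hat x-x')\|\le\varepsilon'\|g'\|,\qquad\varepsilon'=10m^{3/2}\varepsilon<1.$$
Since $\varepsilon\le m^{-2}$, we have $(\varepsilon')^{-2}/t\ge\varepsilon^{-1/3}/100$. Theorem 3.2(i) now gives the result. ∎

## 5. The conclusion

For large Harker–Pang problems with a Gaussian factor $B$ and an interior solution, we found the order of the optimal number of operator evaluations over the whole range of residual accuracies. No step size rule, inertial term or other modification of (ViTEGM) keeps the dimension-free cost $O(\varepsilon^{-2})$ once $\varepsilon\ll m^{-1/6}$. With the parameters of Algorithm 1, the same four steps are optimal up to a constant until it becomes cheaper to read the whole matrix. We have not determined the sharp constants, nor whether the lower bound persists when the entries of $B$ are uniform.
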